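# Time-averaging filters network switching in primal-dual policy evaluation below a sharp imbalance threshold

Claude

*Autonomous unpublished manuscript*

Multi-agent policy evaluation estimates the value function of a fixed policy from data held by several agents. Chen et al. [1] proposed a primal-dual protocol for this task that combines Laplacian averaging on time-varying directed graphs with running time averages. One of their scenarios is distributed exploring, where each agent samples its own part of the state space. They motivate the time average as a filter for noise.

In this scenario the network is itself a disturbance. If the graphs are not weight-balanced, some agents, and hence some states, count for more than others. These weights move when the graph switches, so in general there is no fixed saddle point to approach. We ask whether the time average filters this disturbance. Is the learned value function still within a constant factor of the best approximation that the features allow?

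Earlier analyses do not cover this regime. The main text of [1] does not discuss balance, and the analysis [2] on which it builds assumes balanced graphs and bounded iterates. Convergence results for unbalanced networks assume that the agents' weights have a limit [3], possibly in conditional mean [4], or they change the protocol [3, 5]. Approximation factors are known for a fixed sampling distribution. The on-policy factor is $(1-\gamma^2)^{-1/2}$ [6], whereas off-policy factors depend on the instance and can be arbitrarily large [7, 8].

We give three results for finite state spaces, linear features, decreasing learning rates, and exact or independently sampled gradients. First, below an explicit imbalance threshold, the time average has an asymptotic approximation factor that depends only on the discount factor and the imbalance, however the graphs switch. Second, in the same range, the worst-case factor of the unaveraged iterate is exponential in the number of features for every nontrivial imbalance, even with two agents. Third, above the threshold, switching can make the time average arbitrarily inaccurate on problems where all fixed graphs obeying the same imbalance bound have uniformly bounded error. To our knowledge, this separation between the two iterates is new.

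**Problem description.** The policy induces an irreducible aperiodic chain $P$ on a finite set $S$, with stationary distribution $\mu$, reward $R$, and discount factor $\gamma\in(0,1)$. Put $B=I-\gamma P$, so that the value function is $V=B^{-1}R$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$, and $|\cdot|$ for the Euclidean norm. The feature matrix $\Phi$ has rows $\phi(s)^\top$, rank $d$, and range $U$. For a regularization parameter $\rho\ge0$, the benchmark is

$$E_\rho^2=\min_{\vartheta\in\mathbb R^d}\big(\|\Phi\vartheta-V\|^2+\rho|\vartheta|^2\big).$$

The state space is partitioned into territories $S_1,\dots,S_N$. Agent $i$ draws $s\sim\mu(\cdot\,|S_i)$ and $s'\sim P(s,\cdot)$, which defines

$$A_i=\mathbb E[\phi(s)(\phi(s)-\gamma\phi(s'))^\top],\qquad b_i=\mathbb E[R(s)\phi(s)],\qquad C_i=\mathbb E[\phi(s)\phi(s)^\top].$$

**Distributed policy evaluation algorithm.** Let $F_i(\theta,\omega)=(-A_i^\top\omega-\rho\theta,\ A_i\theta-b_i-C_i\omega)$ and $z_{i,t}=(\theta_{i,t},\omega_{i,t})$. With graph Laplacians $L_t$, the protocol of [1] reads

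$$z_{i,t+1}=\sum_j[I-\sigma L_t]_{ij}\,z_{j,t}+\eta_tF_{i,t}(z_{i,t}),\qquad \theta^{\rm a}_{i,T+1}=\frac1T\sum_{t=1}^T\theta_{i,t}.\tag{1}$$

Here $F_{i,t}$ is either $F_i$ or its estimate from one fresh independent transition. We take $\eta_t=\varepsilon t^{-\Delta}$ with $\varepsilon>0$ and $0<\Delta<1$, which includes the rate $\varepsilon/\sqrt t$ of [1].

The graph sequence is deterministic. The matrices $I-\sigma L_t$ are row-stochastic with positive diagonal, and their positive entries are bounded away from zero. For some fixed window length, the union of the graphs in every window is strongly connected. Under these assumptions [9], there are probability vectors $\xi_s$ and constants $c_0$ and $r_0<1$ such that

$$\big|[(I-\sigma L_{t-1})\cdots(I-\sigma L_s)]_{ij}-\xi_{j,s}\big|\le c_0r_0^{\,t-s}.\tag{2}$$

Consequently $\xi_t^\top=\xi_{t+1}^\top(I-\sigma L_t)$. The entry $\xi_{i,t}$ is the influence of agent $i$, and balanced graphs give $\xi_{i,t}=1/N$.

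Only local averages of the influence matter. Let $\tau_t=\sum_{s<t}\eta_s$. A measurable function $p(\tau)$ with values in the probability simplex is a *profile* of the network if, for each $\ell>0$,

$$\sum_{s=t}^{t'-1}\eta_s\xi_{s+1}-\int_{\tau_t}^{\tau_{t'}}p\,d\tau\to0\quad(t\to\infty),\qquad\text{uniformly for }0\le\tau_{t'}-\tau_t\le\ell.$$

The step function equal to $\xi_{t+1}$ on $[\tau_t,\tau_{t+1})$ is always a profile. Let $W(\tau)$ be the function on $S$ that equals $p_i(\tau)/\mu(S_i)$ on $S_i$. The *imbalance is at most $\kappa$* if, for some profile and some constant $m>0$,

$$m\le W(\tau)\le\kappa m\quad\text{for all }\tau.$$

For territories of equal mass, this says that the locally averaged influences differ by at most a factor $\kappa$.

**Main results.** Define $\alpha,\beta\in[0,\pi/2)$ and the threshold $\kappa_*$ by

$$\sin\alpha=\gamma,\qquad\sin\beta=\frac{\kappa-1}{\kappa+1},\qquad\kappa_*=\frac{1+\sqrt{1-\gamma^2}}{1-\sqrt{1-\gamma^2}}.$$

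Then $\kappa<\kappa_*$ if and only if $\alpha+\beta<\pi/2$. All statements below hold for every agent and every initialization, almost surely in the sampled case. The constant $K$ depends only on $\gamma$ and $\kappa$.

**Theorem 1.** Let $1\le\kappa<\kappa_*$, and let the imbalance be at most $\kappa$.

(i) For every $\rho\ge0$,

$$\limsup_{T\to\infty}\|\Phi\theta^{\rm a}_{i,T+1}-V\|\le\limsup_{T\to\infty}\Big(\frac1T\sum_{t=1}^T\|\Phi\theta_{i,t}-V\|^2\Big)^{1/2}\le KE_\rho.$$

(ii) For $\rho=0$, one may replace $K$ by

$$\Gamma=\sec(\alpha+\beta)+\frac{1+\sqrt5}{2}\cdot\frac{(1+\gamma)(\sqrt\kappa-1)}{1-\gamma\sec\beta}<5\sec(\alpha+\beta).$$

(iii) For every $\rho\ge0$, no factor below $\sec(\alpha+\beta)$ is valid for the time average, even for two agents on a fixed graph.

**Theorem 2.** Let $\kappa>1$, $\rho\ge0$, and $d\ge1$.

(i) If $\kappa<\kappa_*$ and the imbalance is at most $\kappa$, then $\limsup_t\|\Phi\theta_{i,t}-V\|\le K^dE_\rho$.

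(ii) For each $\delta>0$, there are a problem with $d$ features and $E_\rho>0$, and a network of $2^d$ agents with imbalance at most $\kappa$, such that

$$\limsup_t\|\Phi\theta_{i,t}-V\|\ge(\sec^d\beta-\delta)E_\rho.$$

(iii) With two agents, the same holds with factor $cq^d$, where $q=\coth\big(\pi^2/(4\ln\kappa)\big)>1$ and $c>0$ depends only on $\kappa$.

**Theorem 3.** Let $\kappa>\kappa_*$ and $\rho\ge0$. There are a four-agent problem and functions $g,f$ such that the features $(g,\Lambda f)$, $\Lambda\ge1$, have the following properties.

(i) On every fixed graph with imbalance at most $\kappa$, the iterates converge. The limiting error is bounded independently of the graph and of $\Lambda$.

(ii) For every $M$, there are $\Lambda$ and a network of imbalance at most $\kappa$, alternating between two graphs, on which the time averages converge to a limit with error greater than $M$.

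Thus a uniform approximation factor for the time average exists exactly when $\kappa<\kappa_*$. For $\rho=0$, switching raises its worst-case value by less than a factor of five, and at $\kappa=1$ the bound $\Gamma$ equals the on-policy constant of [6]. For $1<\kappa<\kappa_*$, the worst-case factor without averaging is $e^{\Theta(d)}$. We do not determine the best $\Gamma$ or the exact base of this exponential.

**Analytical studies: case 1 separated time scales.** The examples for Theorem 2 use features of very different scales. The network displaces the slowest coefficient and then switches. The resulting error acts as additional approximation error for the faster coefficients, and the process repeats. For $\gamma=0.5$, $\kappa=9$, and $\rho=0$, the time average always has factor below $38$. The unaveraged factor can approach $(5/3)^d$, and with two agents it can grow faster than $1.23^d$. This gap between mean-square and pointwise estimates is analogous to the failure of maximal regularity for rough non-autonomous parabolic equations [10].

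**Analytical studies: case 2 resonance.** Above the threshold, the reweighting can cancel the damping that one primal coefficient receives through its own dual coefficient. It then forms a lightly damped oscillator with another dual coefficient. Switching near the resonant frequency excites this oscillator, and unequal dwell times turn the oscillation into a bias. Resonance under changing sampling distributions is known to destabilize momentum methods [11]. In our example the iterates stay bounded, but their mean is displaced.

## Appendix A. Proofs

### A.1 Reduction to a differential equation

Let $\Phi^*$ and $B^*$ be adjoints with respect to $L^2(\mu)$, and put $e=\Phi\theta-V$ and $w=\Phi\omega$. For a profile $p$, the equation $\dot z=\sum_ip_i(\tau)F_i(z)$ reads

$$\dot\theta=-\Phi^*B^*Ww-\rho\theta,\qquad\dot\omega=\Phi^*W(Be-w).\tag{A1}$$

The following is a version of the standard ODE method.

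**Lemma A1.** Suppose that, for some $\ell$, the difference of any two solutions of (A1) shrinks by a factor of at least $4$ over every interval of length at least $\ell$. Then every solution $z(\cdot)$ is bounded, and $\max_i|z_{i,t}-z(\tau_t)|\to0$ almost surely.

*Proof.* Boundedness follows from $|z(\tau+\ell)|\le|z(\tau)|/4+O(1)$. Divide the iterations into blocks $[t_n,t_{n+1}]$ whose $\tau$-lengths lie in $[\ell,\ell+\varepsilon]$, and put $X_n=\max_i|z_{i,t_n}-z(\tau_{t_n})|$.

Stochastic matrices do not increase the maximum norm, so Gronwall's inequality gives $|z_{i,t}|=O(1+X_n)$ in block $n$. For $\bar z_t=\sum_i\xi_{i,t}z_{i,t}$, (1) and (2) give

$$\max_i|z_{i,t}-\bar z_t|=O\big(r_0^{t-t_n}X_n+\eta_{t_n}(1+X_n)\big),\qquad\bar z_{t+1}=\bar z_t+\eta_t\sum_i\xi_{i,t+1}F_{i,t}(z_{i,t}).$$

Sum the last recursion from $t_n$ to any point of the block. Replace successively $z_{i,t}$ by $\bar z_t$, then $F_{i,t}$ by $F_i$, and then $\eta_t\xi_{t+1}$ by $\int_{\tau_t}^{\tau_{t+1}}p$. Each replacement changes the sum by $o(1)(1+X_n)$.

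For the first replacement, this follows from the disagreement bound. For the other two, sum by parts. The total variation of $\bar z$ on the block is $O(1+X_n)$, and the partial sums of the coefficient differences are $o(1)$. For the sampling errors, the latter follows from Azuma's inequality and the Borel–Cantelli lemma, since $\sum_{\rm block}\eta_t^2=O(t_n^{-\Delta})$. For the weights, it is the definition of a profile.

By Gronwall's inequality, $\bar z_t$ stays within $o(1)(1+X_n)$ of the solution started from $\bar z_{t_n}$ at time $\tau_{t_n}$. Hence $X_{n+1}\le X_n/4+o(1)(1+X_n)$, so $X_n\to0$. The same estimates give convergence inside the blocks. ∎

Define the probability average

$$\operatorname{Av}_Th=\frac1T\sum_{t\le T}\frac1{\eta_t}\int_{\tau_t}^{\tau_{t+1}}h\,d\tau.$$

For bounded Lipschitz $h$, it differs from $T^{-1}\sum_{t\le T}h(\tau_t)$ by $o(1)$. Summation by parts also gives

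$$\operatorname{Av}_T\dot h=O(1/(T\eta_T))=o(1).\tag{A2}$$

In particular, the average of a bounded periodic function tends to its mean.

In A.2 and A.3 we rescale time so that $1\le W\le\kappa$. Since $W$ originally has mean one, this replaces $\rho$ by $\rho/m\in[\rho,\kappa\rho]$, and changes $E_\rho$ by at most a factor $\sqrt\kappa$. Write $\|f\|_W^2=\langle f,Wf\rangle$ and $\nu=1-\gamma\sec\beta$, which is positive for $\kappa<\kappa_*$. Recall that $P$ is a contraction on $L^2(\mu)$. The next lemma uses the classical calculus of operator angles [12].

**Lemma A2.** On a real Hilbert space, let $\|P\|\le1$, $B=I-\gamma P$, and let $W$ be self-adjoint with $1\le W\le\kappa$. For $f\ne0$, the angle between $f$ and $WBf$ is at most $\alpha+\beta$, and

$$\nu\|f\|_W^2\le\langle f,WBf\rangle\le(2-\nu)\|f\|_W^2.$$

*Proof.* We have $\|Bf-f\|\le\sin\alpha\,\|f\|$ and $\|\frac2{1+\kappa}Wf-f\|\le\sin\beta\,\|f\|$. Thus $B$ and $W$ turn vectors by at most $\alpha$ and $\beta$, respectively. In particular, $|\langle Wf,Pf\rangle|\le\|Wf\|\|f\|\le\sec\beta\,\|f\|_W^2$. ∎

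### A.2 Proof of Theorems 1(i) and 2(i)

Rotate the parameters so that the columns of $\Phi$ are $\sqrt{\lambda_k}\psi_k$, with $\psi_k$ orthonormal and $\lambda_1\le\dots\le\lambda_d$. Let $\vartheta$ attain $E_\rho$, and put

$$r=V-\Phi\vartheta,\qquad u=\Phi(\theta-\vartheta),\qquad g=B^*Ww,\qquad h=W(Bu-Br-w).$$

For these functions and $w$, a subscript $k$ denotes the component along $\psi_k$. With $n_k=\rho\theta_k/\sqrt{\lambda_k}$, equation (A1) becomes

$$\dot u_k=-\lambda_k(g_k+n_k),\qquad\dot w_k=\lambda_kh_k.$$

For $M\ge2$, define

$$D_k=u_k^2+w_k^2+\rho\theta_k^2,\qquad H_k=\tfrac M2(u_k^2+w_k^2)-u_kw_k+\tfrac\rho2\theta_k^2.$$

Then $D_k/2\le H_k\le MD_k$. The cross term is a familiar device for primal-dual flows [13]. Differentiation gives

$$\dot H_k/\lambda_k=M(w_kh_k-u_kg_k)-u_kh_k-Mu_kn_k+(w_k-n_k)(g_k+n_k).\tag{A3}$$

The last product is at most $(w_k+g_k)^2/4$. Also, $u_kn_k=\rho\theta_k(\theta_k-\vartheta_k)\ge\rho(\theta_k^2-\vartheta_k^2)/2$.

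Fix $j$. Let $u',w'$ be the projections of $u,w$ onto $\operatorname{span}\{\psi_k:k\ge j\}$, and put $Z_j^2=E_\rho^2+\sum_{k<j}D_k$. Then

$$g=B^*Ww'+O(Z_j),\qquad h=W(Bu'-w')+O(Z_j).$$

When (A3) is summed over $k\ge j$, the terms $\pm M\langle w',WBu'\rangle$ cancel. By Lemma A2, the sum is at most

$$-M\|w'\|^2-\nu\|u'\|^2-\frac{M\rho}2\sum_{k\ge j}\theta_k^2+K_0\big(\|u'\|\|w'\|+\|w'\|^2\big)+K_0MZ_j\big(\|u'\|+\|w'\|+Z_j\big),$$

where $K_0$ depends only on $\kappa$. Take $M=2+K_0+K_0^2/(2\nu)$. For $\mathcal H_j=\sum_{k\ge j}H_k/\lambda_k$, Young's inequality yields

$$\dot{\mathcal H}_j\le-c_1\sum_{k\ge j}D_k+K_1Z_j^2\le-\frac{c_1}M\lambda_j\mathcal H_j+K_1Z_j^2,\tag{A4}$$

with $c_1,K_1>0$ depending only on $\gamma$ and $\kappa$.

The case $j=1$, $V=0$ shows that differences of solutions decay uniformly exponentially, so Lemma A1 applies. Averaging (A4) with $j=1$ and using (A2) gives

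$$\limsup_T\operatorname{Av}_T\|u\|^2\le(K_1/c_1)E_\rho^2.$$

Since $\|e\|^2\le2\|u\|^2+2E_\rho^2$, Theorem 1(i) follows. Its first inequality is convexity.

For general $j$, (A4) gives

$$\limsup D_j\le2\limsup\lambda_j\mathcal H_j\le K_2\limsup Z_j^2,\qquad K_2=2MK_1/c_1.$$

By induction, $\limsup Z_{d+1}^2\le(1+K_2)^dE_\rho^2$. As $\|e\|^2\le2Z_{d+1}^2$, Theorem 2(i) follows. ∎

### A.3 Proof of Theorem 1(ii)

Now $\rho=0$, so $r\perp U$ and $\|r\|=E:=E_0$. If $E=0$, part (i) suffices, so assume $E>0$. We work in the Hilbert space of time-dependent functions with inner product $\operatorname{Av}_T\langle\cdot,\cdot\rangle$, keeping the same notation. Lemma A2 applies in this space.

*The dual variable.* Let $e'=\Phi\vartheta'-V=u'-r$ be the error of the on-policy solution, defined by $Be'\perp U$, where $u'\in U$. The inequality $\|Be'-e'\|\le\gamma\|e'\|$ reads

$$\|Be'+r\|^2+\|u'\|^2\le\gamma^2(\|u'\|^2+E^2).$$

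Hence $\|Be'\|\le(1+\gamma)E$. Apply (A2) to $\frac12(|\theta-\vartheta'|^2+|\omega|^2)$ and use $w\perp Be'$. This gives

$$\|w\|_W^2=\langle w,(W-\sqrt\kappa)Be'\rangle+o(1).$$

Since $|W-\sqrt\kappa|/\sqrt W\le\sqrt\kappa-1$, we obtain

$$\|w\|_W\le\nu a+o(1),\qquad a:=(1+\gamma)(\sqrt\kappa-1)E/\nu.$$

*The primal variable.* Put $X=\|u\|$ and $Y=\langle u,WBu\rangle$. We may restrict to a subsequence on which $X$ tends to its upper limit, and assume that this limit is positive. Applying (A2) to $(\theta-\vartheta)^\top\omega$ gives

$$Y=\langle u,WBr\rangle+\langle u,Ww\rangle+\langle w,WBw\rangle+o(1).\tag{A5}$$

Let $s=\tan(\alpha+\beta)E/X$. The vector $su-r$ makes the angle $\pi/2-\alpha-\beta$ with $u$. Lemma A2 therefore gives $\langle u,WB(su-r)\rangle\ge0$, that is, $\langle u,WBr\rangle\le sY$.

Multiply (A5) by $X/Y$. Using $Y\ge\nu X\|u\|_W\ge\nu X^2$ and $\nu(2-\nu)\le1$, we get

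$$X\le\tan(\alpha+\beta)E+a+a^2/X+o(1).$$

Thus $\limsup X\le\tan(\alpha+\beta)E+\frac{1+\sqrt5}2a$. Since $\|e\|^2=X^2+E^2$, the factor $\Gamma$ follows.

*The size of $\Gamma$.* From $\sqrt\kappa=(1+\sin\beta)/\cos\beta$,

$$\frac aE=\frac{(1+\sin\alpha)(1+\sin\beta-\cos\beta)}{\cos\beta-\sin\alpha}.$$

We have $\sin\alpha\le\cos\beta$. Expanding $\sin((\alpha+\beta)-\beta)$ also gives $\cos\beta-\sin\alpha\ge\sin\beta\cos(\alpha+\beta)$. For $\beta>0$, it follows that

$$\frac aE\cos(\alpha+\beta)\le\frac{(1+\cos\beta)(1+\sin\beta-\cos\beta)}{\sin\beta}=1+\sin\beta+\cos\beta\le1+\sqrt2.$$

For $\beta=0$, we have $a=0$. Finally, $1+\frac{1+\sqrt5}2(1+\sqrt2)<5$. ∎

### A.4 Proof of Theorem 1(iii)

The lower bounds use two realizations.

*Networks.* If $I-\sigma L_t=\mathbf 1p(\tau_t)^\top$, then $\xi_t=p(\tau_t)$. Thus every periodic, piecewise constant, positive $p$ is a profile of an admissible network.

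*Chains.* Let $Z$ be a cycle and $0<\gamma'<\gamma$. On $Z\times\{\pm1\}$, move from $(n,\varsigma)$ to $(n+1,\varsigma)$ with probability $\gamma'/\gamma$, and otherwise jump to a uniformly chosen state. This chain is irreducible and aperiodic, with uniform $\mu$. On functions $\varsigma h_n$, the operator $B$ acts as $I-\gamma'\Sigma$, where $(\Sigma h)_n=h_{n+1}$. We specify territories and functions on $Z$ alone.

First work in $\ell^2(\mathbb Z)$ with $B=I-\gamma\Sigma$. Put $y=\pi/4-\beta/2$ and $x=y+\pi/2-\alpha$. The numbers $s_1=\cos x/\cos y$ and $s_2=\sin y/\sin x$ have modulus less than one.

Let $v_1,v_2$ be the normalizations of $(s_1^{|n|-1})_{n<0}$ and $(s_2^n)_{n\ge0}$, extended by zero. Write $v(\varphi)=\cos\varphi\,v_1+\sin\varphi\,v_2$. Summing the geometric series shows that $v(x)$ is proportional to the sequence equal to $s_1^{|n|}$ for $n<0$ and to $s_2^n$ for $n\ge0$. It follows that

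$$\Sigma v(x)=v(y),\qquad Bv(x)=\cos\alpha\;v(y+\pi/2).$$

Take $W=\kappa=\cot^2y$ on $n<0$, and $W=1$ on $n\ge0$. Then $WBv(x)$ is parallel to $v(\pi-y)$. Choose $V=v(x)$ and the single feature $\phi=v(\pi/2-y)$. For $\rho=0$, the equilibrium is

$$\theta=\langle\phi,WBV\rangle/\langle\phi,WB\phi\rangle=0.$$

Its error is $1$, whereas $E_0=\sin(x+y-\pi/2)=\cos(\alpha+\beta)$.

Truncate to a long cycle and let $\gamma'\uparrow\gamma$. The denominator stays bounded away from zero by Lemma A2, so the ratio tends to $\sec(\alpha+\beta)$. For fixed $\rho>0$, multiplying the feature by a large constant makes the effect of $\rho$ on both errors arbitrarily small. ∎

### A.5 Proof of Theorem 2(ii) and (iii)

**Lemma A3.** Let $P=\mathbf 1\mu^\top$. Let $f_0,\dots,f_d$ be linearly independent mean-zero functions, and put $V=-f_0$. Let $W^{(1)},\dots,W^{(d)}$ have mean one, be constant on territories, and take values in $[m,\kappa m]$. Set $e_0=f_0$, and let $e_k$ minimize $\|\cdot\|_{W^{(k)}}$ on $e_{k-1}+U_k$, where $U_k=\operatorname{span}(f_k,\dots,f_d)$.

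Given $\rho\ge0$ and $\delta>0$, for large $\Lambda$ the features $\Lambda^kf_k$, $1\le k\le d$, admit a network of imbalance at most $\kappa$ with

$$\limsup_t\|\Phi\theta_{i,t}-V\|\ge\|e_d\|-\delta.$$

Moreover, $0<E_\rho\le\|f_0\|$.

*Proof.* Use the periodic profile whose $k$th stage has weights $W^{(k)}$ and duration $\Lambda^{1-2k}$. On the span of the $f_k$ we have $B=I$, so (A1) becomes

$$\dot e=-\Phi\Phi^*Ww-\rho(e-f_0),\qquad\dot w=\Phi\Phi^*W(e-w).$$

Extend this linearly by interpreting $e-f_0$ as the projection of $e$ onto $U$ along $f_0$. The generator of stage $k$, multiplied by its duration, is $-J\otimes Y_k+O(1/\Lambda)$, where

$$J=\begin{pmatrix}0&1\\-1&1\end{pmatrix},\qquad Y_k=\sum_{j\ge k}\Lambda^{1+2(j-k)}f_j\langle f_j,W^{(k)}\,\cdot\,\rangle.$$

In the $W^{(k)}$ inner product, $Y_k$ is self-adjoint and nonnegative with range $U_k$. Its nonzero eigenvalues tend to infinity with $\Lambda$. Also, $\|e^{-sJ}\|\le1$ for $s\ge0$, and $e^{-sJ}\to0$ as $s\to\infty$.

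By Duhamel's formula, the stage map therefore tends to $I_2\otimes\Pi_k$, where $\Pi_k$ is the $W^{(k)}$-orthogonal projection with kernel $U_k$. On $(f_0+U)\times U$, the period map tends to the constant map with value $(e_d,0)$. For large $\Lambda$, it is a contraction whose fixed point is near $(e_d,0)$. Lemma A1 gives the lower bound. The bounds on $E_\rho$ follow from linear independence and the choice $\vartheta=0$. ∎

*Part (ii).* We use a Riesz product. Let $S=\{1,\kappa\}^d\times\{\pm1\}$, with one territory for each $x\in\{1,\kappa\}^d$. Under $\mu$, all coordinates are independent, the sign $\varsigma$ is uniform, and $x_k=1$ with probability $1/(1+\kappa)$. Put

$$W^{(k)}=\frac{x_k}{\mathbb Ex_k},\qquad\chi_k=\frac{1+\kappa}{2x_k},\qquad e_k=\varsigma\prod_{j\le k}\chi_j,\qquad f_0=e_0,\qquad f_k=e_k-e_{k-1}.$$

Here $\mathbb E\chi_k=1$ and $\mathbb E\chi_k^2=\sec^2\beta$. The $f_k$ are orthogonal. The function $W^{(k)}e_k$ is a multiple of $e_{k-1}$, so it is orthogonal to $U_k$. Hence the $e_k$ are the minimizers in Lemma A3, with $\|e_d\|=\sec^d\beta$ and $\|f_0\|=1$.

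*Part (iii).* Put $c_2=2\ln\kappa/\pi$. Let $G$ be multiplication by $\exp(c_2\arctan\zeta)$ modulo $\zeta^{d+1}$, acting on coefficient vectors $y=(y_0,\dots,y_d)$. It is lower triangular with unit diagonal. Since $|\operatorname{Re}\arctan\zeta|<\pi/4$ in the unit disc, Parseval's identity gives $\|G\|,\|G^{-1}\|\le\sqrt\kappa$. Thus

$$Q_1=\kappa G^\top G-I\succeq0,\qquad Q_2=\kappa I-G^\top G\succeq0.$$

Take uniform $\mu$ on the states $(i,n,\varsigma)\in\{1,2\}\times\{0,\dots,d\}\times\{\pm1\}$, with territory $i$. Define $f_k(i,n,\varsigma)=\varsigma[Q_i^{1/2}]_{nk}$. These functions are linearly independent, because $Q_1+Q_2=(\kappa-1)(G^\top G+I)\succ0$.

Use weights proportional to $(\kappa,1)$ at odd stages and $(1,\kappa)$ at even stages. The corresponding squared norms of $\sum_ky_kf_k$ are proportional to $|Gy|^2$ and $|y|^2$, respectively.

Stage $k$ sets $(Gy)_k=0$ if $k$ is odd, and $y_k=0$ if $k$ is even. Later stages do not change $y_0,\dots,y_k$. Together with $y_0=1$, these conditions determine the coefficients of $e_d$. They are the first Taylor coefficients of

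$$y(\zeta)=1-\tanh(c_2\arctan\zeta).$$

Indeed, $y(\zeta)-1$ is odd, and $\exp(c_2\arctan\zeta)\,y(\zeta)=\operatorname{sech}(c_2\arctan\zeta)$ is even.

The singularities of $y(\zeta)$ nearest the origin are simple poles at $\pm\mathrm i\tanh(\pi/(2c_2))=\pm\mathrm i/q$. Hence $|y_k|/q^k$ has a positive limit along odd $k$. Since $y_0=1$, we get $|y|\ge c_3q^d$ for all $d$, with $c_3>0$ depending only on $\kappa$. Finally, $\|e_d\|/\|f_0\|\ge|y|/\sqrt\kappa$, and Lemma A3 applies. ∎

### A.6 Proof of Theorem 3

*Construction.* Choose $\gamma'<\gamma$ so that $\gamma'=2s/(1+s^2)$ with $0<s<1$ and $\kappa s^2>1$. This is possible because $\kappa>\kappa_*$. Use the chain of A.4 on the cycle $\{-n_0-1,\dots,n_0+1\}$, with territories

$$S_1=\{-n_0,\dots,-1\},\quad S_2=\{0,\dots,n_0\},\quad S_3=\{n_0+1\},\quad S_4=\{-n_0-1\}.$$

For $f$ positive on $S_1\cup S_2$ and zero elsewhere, put $I_j=\sum_{n\in S_j}f_n(f_n-\gamma'f_{n+1})$. If $f_n=s^{|n|}$ on the support, then as $n_0\to\infty$,

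$$\kappa I_1+I_2\to\frac{1-\kappa s^2}{1+s^2}<0.$$

If $f=1$ on the support, this quantity is positive. Fix a large $n_0$ and interpolate to obtain $f$ with $\kappa I_1+I_2=0$. Since $I_1+I_2>0$, we have $I_1<0$.

Let $g=\mathbf 1_{S_3}-\mathbf 1_{S_4}$ and $R=\mathbf 1_{S_3}$. Write $W_j$ for the weight on $S_j$. Up to a common normalization, the weighted matrices are

$$A=\begin{pmatrix}a&\Lambda c\\-\Lambda c'&\Lambda^2I_1(W_1-\kappa W_2)\end{pmatrix},\qquad C=\begin{pmatrix}W_3+W_4&0\\0&\Lambda^2c''\end{pmatrix},\qquad b=\begin{pmatrix}W_3\\0\end{pmatrix},$$

where

$$a=(1+\gamma')W_3+W_4,\qquad c=\gamma'W_4f_{-n_0},\qquad c'=\gamma'W_2f_{n_0},\qquad c''=\sum_nW(n)f_n^2.$$

Thus $\det A>0$ whenever the imbalance is at most $\kappa$.

For the difference of two solutions, $\frac12(|\theta|^2+|\omega|^2)$ has derivative $-\rho|\theta|^2-\omega^\top C\omega$. If this vanishes throughout an interval with fixed weights, then $\omega=0$ and $A\theta=0$, so the difference is zero. Each such interval is therefore a strict contraction. Lemma A1 applies to constant profiles and to periodic, piecewise constant profiles.

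*Part (i).* The limit minimizes $|A\theta-b|_{C^{-1}}^2+\rho|\theta|^2$, so $|A\theta-b|_{C^{-1}}\le|b|_{C^{-1}}$. As a condition on $\Phi\theta$, this does not depend on $\Lambda$. The admissible normalized weights form a compact set on which $A$ is invertible. Hence $\Phi\theta$ is uniformly bounded.

*Part (ii).* Alternate the weights $(\kappa,1,\kappa,1)$ and $(\kappa,1,1,\kappa)$, labeled $+$ and $-$. They have the same normalization, which we absorb into the time scale and $\rho$. In both stages $A_{22}=0$. The numbers $c'$, $c''$, and $W_3+W_4$ do not switch, while $c_-=\kappa c_+$.

Fix $\psi\in(0,\pi/2)$, and give the stages durations $2\psi/(\Lambda c_\pm)$. Consider the unique periodic solution as $\Lambda\to\infty$. With $v=\Lambda\omega_2$,

$$\dot\theta_1=c'v-\rho\theta_1-a\omega_1,\qquad\dot v=-\Lambda^2(c'\theta_1+c''v).$$

The second equation gives $\sup|v|\le(c'/c'')\sup|\theta_1|$. Taking means over a period gives

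$$(c'^2/c''+\rho)\,\overline{\theta_1}=-\overline{a\omega_1}.$$

The period is $O(1/\Lambda)$, so the oscillation of $\theta_1$ is $O(1/\Lambda)(\sup|\theta_1|+\sup|\omega_1|)$. Consequently, $\sup|\theta_1|=O(\sup|\omega_1|)$.

For $\zeta=\Lambda(\theta_2+\mathrm i\omega_1)$, the other two equations now give

$$\Lambda^{-1}\dot\zeta=\mathrm ic\zeta-\mathrm iW_3+O(\sup|\zeta|/\Lambda).$$

The rotation over one period is $e^{4\mathrm i\psi}\ne1$. Variation of constants therefore shows that $\zeta$ is bounded uniformly in large $\Lambda$. In the time $\Lambda\tau$, it converges uniformly to the periodic solution of the equation without the error term.

Let $x_\pm$ be the values of $W_3/c$, so that $x_+=\kappa/c_+$ and $x_-=1/(\kappa c_+)$. In stage $\pm$, that periodic solution is

$$\zeta=x_\pm\pm\frac{x_--x_+}{2\cos\psi}\,e^{\mathrm i\varphi},\qquad-\psi\le\varphi\le\psi,$$

as one checks by matching the endpoints. The two stages occupy the fractions $\kappa/(1+\kappa)$ and $1/(1+\kappa)$ of a period. Hence the mean of $\operatorname{Re}\zeta$, which is the coefficient of $f$ in $\Phi\theta$, tends to

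$$\frac{\kappa x_++x_-}{1+\kappa}+\frac{\kappa-1}{\kappa+1}\cdot\frac{(x_--x_+)\tan\psi}{2\psi}.$$

This diverges as $\psi\uparrow\pi/2$, while $V$, $f$, and $g$ are fixed and $f\perp g$. Choose $\psi$ close to $\pi/2$ and then $\Lambda$ large. By Lemma A1 and (A2), the time averages converge to the mean of the periodic solution, whose error exceeds $M$. ∎
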